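# A Short Proof of Convergence under Slow Imitation in Free-Flow Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchin and Pasqualetti modeled app-informed drivers by coupling a dynamic traffic network with the replicator equation. Their main theorem asserts global convergence to a Nash equilibrium when the latencies are steep enough and the imitation rate lies in a suitable interval. We give a short, self-contained proof, based on an estimate of how closely traffic follows demand and on the Beckmann potential. We assume strongly monotone outflows and, as the original proof does, Lipschitz outflows and latencies. The argument allows cycles, needs only strictly increasing latencies, and covers every sufficiently small imitation rate. Separately, we show that the Lipschitz conditions can be reduced to local Lipschitz continuity of the latencies, and that the theorem fails for merely continuous latencies.

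## I. Introduction

Navigation apps close a feedback loop around a road network: congestion shapes route choices, and route choices shape congestion. Since traffic responds with a lag, this loop can oscillate even when the underlying routing game is well behaved. Bianchin and Pasqualetti [1] describe it by a compartmental flow model driven by replicator dynamics. Their main result [1, Thm. IV.1] asserts convergence to a Nash equilibrium when the monotonicity modulus $\sigma$ of the latencies exceeds a threshold $\sigma^*$ and the imitation rate $\eta$ lies in an interval $[\eta_1,\eta_2]$.

In this work, we prove this result without comparing the state with an equilibrium. We follow two quantities: the gap between actual and demanded densities, and the speed at which demand changes. The gap decays, up to an error proportional to the speed. The Beckmann potential decreases like the squared speed divided by $\eta$, up to an error proportional to the product of gap and speed. For small $\eta$, both quantities must therefore vanish.

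*Related Work.* The only earlier argument for this theorem that we know is that of [1]. It obtains an equilibrium from an optimization problem and the max-flow min-cut theorem, and then treats uniqueness and strong monotonicity in path space. Finally, it adds a relative entropy to a function built from a diagonal stability theorem for M-matrices.

The closest work in method is that of Como et al. [2], for acyclic graphs, and of Como and Maggistro [3], for graphs with cycles. They study perturbed best responses and obtain convergence to a neighborhood of equilibrium. The idea of measuring the gap in an $\ell_1$ norm is theirs. Garjani et al. [4] prove exact convergence for logit routing on parallel links.

We borrow the device of geometrically weighting sorted coordinates from the consensus analysis of Hendrickx and Tsitsiklis [5]. The potential is that of Beckmann et al. [6], and its use as a Lyapunov function is standard [7]. So are composite Lyapunov functions for two-timescale systems [8, Ch. 11] and logarithmic first integrals of the replicator equation [9]. When traffic adjusts instantaneously, convergence to a single equilibrium among possibly many was shown by Mertikopoulos and Moustakas [10].

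*Contribution.* Our contribution is twofold. First, we prove the theorem of [1], under the Lipschitz conditions used there, from one elementary lemma on cuts and two differential inequalities. The proof needs no prior theory of the equilibria, no M-matrix theory, and no joint tuning of $\sigma$ and $\eta$. Beyond basic calculus, it invokes only Barbalat's lemma. Second, we examine the Lipschitz conditions, which appear in the proof in [1] but not in the statement. It is enough to add locally Lipschitz latencies to the printed hypotheses, and the statement is false if nothing is added.

*Organization.* Section II recalls the model. Section III establishes the tracking estimate, and Section IV proves the theorem. Section V, which that proof does not use, concerns the Lipschitz conditions. Section VI concludes.

*Notation.* Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\langle\cdot,\cdot\rangle$ is the inner product, and $\mathbf 1$ is the vector of ones. Differential inequalities for locally Lipschitz functions of time are meant almost everywhere.

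## II. Model of traffic network

This section restates the model of [1] and fixes our hypotheses.

### A. Traffic flow model

Let $\mathcal G$ be a digraph with links $\mathcal L=\{1,\dots,n\}$, where link $i$ goes from node $o_i$ to node $d_i$. Cycles and parallel links are allowed. Traffic enters at a node $o$ at rate $\lambda>0$ and leaves at a node $d\ne o$, where no link starts. The node $d$ is reachable from $o$ and from every link. Link $i$ has density $x_i\ge0$ and outflow $f_i(x_i)$.

**Assumption 1.** Each $f_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous with $f_i(0)=0$. There is $\mu>0$ such that $f_i(s)-f_i(s')\ge\mu(s-s')$ whenever $s\ge s'\ge 0$. □

This is [1, Assumption 1]. It makes $f_i$ a bijection of $\mathbb R_{\ge0}$ with a $(1/\mu)$-Lipschitz inverse. In particular, all capacities are infinite, so the min-cut hypothesis of [1, Thm. IV.1] holds automatically.

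### B. Path selection model

Let $\mathcal P$ be the set of paths from $o$ to $d$ that repeat no link. The demanded path flows lie in $\Delta=\{y\in\mathbb R^{\mathcal P}_{\ge0}:\sum_p y_p=\lambda\}$. They determine demanded link flows and densities
$$y^l_i=\sum_{p\ni i}y_p,\qquad \varphi_i(y)=f_i^{-1}(y_i^l).$$
Link $i$ has latency $\ell_i^l(x_i)$, and path $p$ has latency $\ell_p(x)=\sum_{i\in p}\ell^l_i(x_i)$. The average latency is $\bar\ell(x,y)=\lambda^{-1}\langle y,\ell(x)\rangle$.

**Assumption 2.** Each $\ell_i^l:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous and strictly increasing. □

**Assumption 3.** Each $f_i$ is $L_f$-Lipschitz, and each $\ell^l_i$ is $L_\ell$-Lipschitz. □

Assumption 2 is weaker than the strong monotonicity required in [1]. The constants $L_f$ and $L_\ell$ are used in the proof of [1, Thm. IV.1], where they enter the definitions of $\sigma^*,\eta_1,\eta_2$.

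### C. Combined model and Nash equilibria

Let $\theta_j=\sum_{k:\,o_k=o_j}y^l_k$. Link $j$ receives the share $y^l_j/\theta_j$ of the flow arriving at $o_j$. If $\theta_j=0$, the links leaving $o_j$ receive equal shares. Let $r_{ij}(y)$ be the share of link $j$ if $d_i=o_j$, and zero otherwise. Define $r_{oj}(y)$ in the same way, with $o$ in place of $d_i$. With $R=[r_{ij}]$ and $R_o=(r_{oj})$, the model is
$$\dot x=(R(y)^{\mathsf T}-I)f(x)+R_o(y)\lambda,\qquad \dot y_p=\eta\,y_p\big(\bar\ell(x,y)-\ell_p(x)\big).\tag{1}$$
Row $i$ of $R$ is zero if $d_i=d$, and sums to one otherwise. Demanded flow is conserved at every node other than $d$, so
$$(R(y)^{\mathsf T}-I)y^l+R_o(y)\lambda=0.\tag{2}$$

The dynamics preserve $\mathbb R^n_{\ge0}\times\Delta$ and the support $\mathcal P'=\{p:y_p(0)>0\}$. The shares are smooth among vectors with a fixed support, and $\sum_i\dot x_i\le\lambda$. Hence solutions exist for all $t\ge0$.

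Let $\Delta'$ consist of the vectors in $\Delta$ that vanish outside $\mathcal P'$. A point $y^*\in\Delta'$ is a *Nash equilibrium* of the game $\mathcal R_{\Delta'}$ if
$$y_p^*>0\ \Longrightarrow\ \ell_p(\varphi(y^*))\le\ell_q(\varphi(y^*))\quad\text{for all }q\in\mathcal P'.\tag{3}$$

## III. Properties of the traffic flow dynamics

In this section we bound the gap $e=x-\varphi(y)$ in terms of the speed $\|\dot y\|$.

**Proposition III.1 (Traffic tracks demand).** Let Assumptions 1–3 hold. There are a norm $W\ge\|\cdot\|$ on $\mathbb R^n$ and constants $\alpha,\beta>0$, depending only on $\mathcal G,\mu,L_f$, such that along every solution of (1) the function $W=W(e(t))$ satisfies
$$\dot W\le-\alpha W+\beta\|\dot y\|.\tag{4}$$

The reason is that no set of links can trap traffic, whatever the demand.

**Lemma III.2 (Every set of links leaks).** Let $c=1/(1+n|\mathcal P|)$. For every $y\in\Delta$ and every nonempty $S\subseteq\mathcal L$, some $i\in S$ satisfies $\sum_{k\in S}r_{ik}(y)\le1-c$.

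*Proof.* Suppose that some link of $S$ has positive demanded flow. Among the paths in $\mathcal P$ that meet $S$, choose $p$ with the largest $y_p$, and let $i$ be its last link in $S$. If $d_i=d$, we are done. Otherwise the next link $j$ of $p$ lies outside $S$, and
$$\sum_{k\in S}y_k^l\le n|\mathcal P|\,y_p\le n|\mathcal P|\,y_j^l.$$
Thus $m=\sum_{k\in S}r_{ik}$ satisfies $m\le n|\mathcal P|\,r_{ij}\le n|\mathcal P|(1-m)$, that is, $m\le 1-c$.

If instead $y^l$ vanishes on $S$, follow any path from $S$ to $d$, and let $i$ be its last link in $S$. Again we may assume that there is a next link $j\notin S$. If $\theta_j>0$, then $i$ sends nothing into $S$. If $\theta_j=0$, then $r_{ij}\ge1/n\ge c$. ∎

*Proof of Proposition III.1.* Put $g=f(x)-y^l$. Then $g_j$ has the sign of $e_j$, and $\mu|e_j|\le|g_j|\le L_f|e_j|$. By (2), $\dot x=(R^{\mathsf T}-I)g$, while $\varphi_j(y)$ changes at speed at most $\|\dot y\|/\mu$. Therefore
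$$\frac{d}{dt}|e_j|\le-|g_j|+\sum_i r_{ij}|g_i|+\frac{\|\dot y\|}{\mu}.\tag{5}$$

Sort the numbers $|e_j|$ as $a_1\ge\dots\ge a_n$, set $a_{n+1}=0$, and let
$$s_k=a_1+\dots+a_k=\max_{|S|=k}\sum_{j\in S}|e_j|.$$
Fix a time at which $s_k$ and all $|e_j|$ are differentiable, and a set $S$ attaining the maximum at that time. The function $s_k-\sum_{j\in S}|e_j|$ has a minimum there, so its derivative vanishes. Summing (5) over $S$ and applying Lemma III.2 gives
$$\begin{aligned}\dot s_k&\le-\sum_{i\in S}\Big(1-\sum_{j\in S}r_{ij}\Big)|g_i|+\sum_{i\notin S}|g_i|+\frac n\mu\|\dot y\|\\&\le-c\mu\,a_k+nL_f\,a_{k+1}+\frac n\mu\|\dot y\|.\end{aligned}$$

Now set
$$\kappa=1+\frac{nL_f}{c\mu},\qquad W=\sum_{k=1}^n\kappa^ks_k,\qquad K=\sum_{k=1}^n\kappa^k.$$
In the resulting bound on $\dot W$, the coefficient of $a_k$ is at most $\kappa^{k-1}(nL_f-c\mu\kappa)\le-c\mu$. Since $\|e\|\le W\le K\|e\|$, inequality (4) holds with $\alpha=c\mu/K$ and $\beta=nK/\mu$. ∎

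## IV. Asymptotic stability of the Nash equilibrium

We can now state the main result.

**Theorem IV.1 (Convergence of the interconnected system).** Let Assumptions 1–3 hold, let $\alpha,\beta$ be as in Proposition III.1, and let
$$0<\eta<\eta^*:=\frac{\alpha}{\beta\lambda L_\ell}.$$
For every $(x(0),y(0))\in\mathbb R^n_{\ge0}\times\Delta$, the solution of (1) converges to $(\varphi(y^*),y^*)$, where $y^*$ is a Nash equilibrium of the game $\mathcal R_{\Delta'}$ induced by $y(0)$.

*Proof. (The gap and the speed vanish.)* The Beckmann potential
$$\Phi(y)=\sum_{i\in\mathcal L}\int_0^{y_i^l}\ell_i^l\big(f_i^{-1}(s)\big)\,ds\ \ge 0$$
has gradient $\ell(\varphi(y))$. Using $\sum_p\dot y_p=0$, then (1), then the Cauchy–Schwarz inequality, we get
$$\langle\ell(x),\dot y\rangle=\sum_{p\in\mathcal P'}(\ell_p(x)-\bar\ell)\,\dot y_p=-\frac1\eta\sum_{p\in\mathcal P'}\frac{\dot y_p^2}{y_p}\le-\frac{\|\dot y\|^2}{\eta\lambda}.$$
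Since $|\ell_p(\varphi(y))-\ell_p(x)|\le L_\ell\|e\|\le L_\ell W$, it follows that
$$\dot\Phi\le-\frac{\|\dot y\|^2}{\eta\lambda}+L_\ell W\|\dot y\|.\tag{6}$$
By (4) and (6), the nonnegative function $V=\beta\Phi+\tfrac12L_\ell W^2$ satisfies
$$\dot V\le-\frac{\beta}{\eta\lambda}\|\dot y\|^2+2\beta L_\ell W\|\dot y\|-\alpha L_\ell W^2.$$
This quadratic form is negative definite exactly when $\eta<\eta^*$. Hence the solution is bounded, and $\|e\|^2+\|\dot y\|^2$ is integrable on $[0,\infty)$. The integrand is a continuous function of a bounded state with bounded velocity, so it is uniformly continuous in time. An integrable, uniformly continuous function tends to zero (Barbalat's lemma [8, Lemma 8.2]). Thus $e\to0$ and $\dot y\to0$.

*(The state converges.)* Let $\hat y$ be a limit point of $y(t)$. Passing to the limit in the replicator equation shows that $\ell_p(\varphi(\hat y))$ is the same for all $p$ in the support of $\hat y$. If $\tilde y$ is a limit point with the same support, then
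$$0=\langle\hat y-\tilde y,\ \ell(\varphi(\hat y))-\ell(\varphi(\tilde y))\rangle=\sum_i(\hat y_i^l-\tilde y_i^l)\big(\ell_i^l(\varphi_i(\hat y))-\ell_i^l(\varphi_i(\tilde y))\big).$$
Strict monotonicity forces $\hat y^l=\tilde y^l$. Summing over the common support, we then have
$$\frac d{dt}\sum_p(\hat y_p-\tilde y_p)\log y_p(t)=-\eta\sum_i(\hat y_i^l-\tilde y_i^l)\,\ell_i^l(x_i)=0.$$
This conserved sum takes the same value at both limit points. Hence $\sum_p(\hat y_p-\tilde y_p)(\log\hat y_p-\log\tilde y_p)=0$, and so $\hat y=\tilde y$.

There is therefore at most one limit point for each support. The limit set of a bounded continuous curve is nonempty and connected, so this finite set is a single point $y^*$. Since $e\to0$, we also have $x\to x^*=\varphi(y^*)$.

*(The limit is a Nash equilibrium.)* Let $y_p^*>0$ and $q\in\mathcal P'$. The function $\log(y_q/y_p)$ is bounded above, and its derivative tends to $\eta(\ell_p(x^*)-\ell_q(x^*))$. This limit cannot be positive, which proves (3). ∎

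To recover [1, Thm. IV.1], take any $\sigma^*>0$ and any interval $[\eta_1,\eta_2]\subset(0,\eta^*)$. When the Nash equilibrium is unique, as that statement presupposes, the limit must be that equilibrium. It is then also Lyapunov stable. Indeed, (3) characterizes the minimizers of the convex function $\Phi$ on $\Delta'$, so $V-\beta\Phi(y^*)$ is positive definite about $(x^*,y^*)$.

**Remark IV.2 (Uniqueness).** Equilibrium path flows need not be unique, contrary to [1, Prop. III.3]. Place two pairs of identical parallel links in series. With the four paths in lexicographic order, every vector $(s,\frac\lambda2-s,\frac\lambda2-s,s)$ with $0\le s\le\lambda/2$ is a Nash equilibrium. Theorem IV.1 covers such networks as well. □

**Remark IV.3 (Size of the threshold).** The statement of [1, Thm. IV.1] asserts only that suitable thresholds exist. Our $\eta^*$ is explicit but conservative, and we make no claim about the particular values of $\eta_1,\eta_2$ computed in [1]. □

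## V. Role of the Lipschitz conditions

This section shows that Assumption 3 can be weakened, but not deleted.

### A. Locally Lipschitz latencies suffice

**Proposition V.1 (Weaker regularity).** Let Assumptions 1 and 2 hold, and let the latencies be locally Lipschitz. There is $\eta^*>0$, independent of the initial condition, such that the conclusion of Theorem IV.1 holds for every solution of (1) whenever $0<\eta<\eta^*$.

*Proof.* We find an absorbing box and recover (4) inside it.

*(An absorbing box.)* Let $u=f(x)$, $h(s)=s/(1+s)$, and $U(x)=\sum_i\int_0^{x_i}h(f_i(s))\,ds$. Sort the $u_i$ as $b_1\ge\dots\ge b_n$, and set $b_{n+1}=0$. For every $k$,
$$\dot U\le\lambda+n-\sum_iu_i\Big(1-\sum_jr_{ij}h(u_j)\Big)\le\lambda+n-\frac{c\,b_k}{1+b_{k+1}}.$$
The first inequality uses $h\le 1$ and $sh(s)\ge s-1$. The second keeps only the index $i$ that Lemma III.2 provides for the $k$ links with the largest outflows.

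If $\dot U>-1$, these inequalities bound $b_n,b_{n-1},\dots,b_1$ in turn. Thus $\dot U\le-1$ outside a compact set that does not depend on $\eta$ or $y$. Since $U$ has compact sublevel sets, $x(t)$ eventually remains in a fixed box, which we enlarge to contain $\varphi(\Delta)$. On this box, let $L_\ell$ be a Lipschitz constant of the link latencies and $M$ a bound on the path latencies.

*(Tracking.)* Consider the nonnegative matrices $R$ with row sums at most one that satisfy the conclusion of Lemma III.2 for all nonempty $S$. They form a compact set. Each has spectral radius less than one: apply that conclusion to the indices where an eigenvector has maximal modulus. Hence $(I-R)^{-1}=\sum_{k\ge0}R^k$ has row sums bounded by a common constant $K'$. The weights $w=(I-R(y))^{-1}\mathbf 1$ therefore satisfy $1\le w_i\le K'$ and $w-Rw=\mathbf 1$.

Inside the box, $|\dot y_p|\le\eta My_p$, and so $|\dot r_{ij}|\le2\eta Mr_{ij}$. From $\dot w=(I-R)^{-1}\dot Rw$ we obtain $|\dot w_i|\le2\eta MK'^2$. Inequality (5) did not use $L_f$, and for $W=\sum_jw_j|e_j|$ it yields
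$$\dot W\le-(\mu-2\eta MK'^2)\|e\|+\frac{nK'}{\mu}\|\dot y\|.$$
For $\eta\le\mu/(4MK'^2)$, this gives (4) with $\alpha=\mu/(2K')$ and $\beta=nK'/\mu$. The proof of Theorem IV.1 now applies from the time after which $x$ stays in the box. ∎

### B. Continuous latencies do not suffice

Consider two disjoint paths of three links each, with $\lambda=2$ and $f_i(s)=s$. Define the odd function
$$\gamma(a)=\int_0^a\big(1+\max\{0,-\log|r|\}\big)\,dr.$$
On each path, give the first two links the latency $\sigma s$ and the third the latency $\sigma(2+\gamma(s-1))$. These functions are nonnegative, continuous, and strongly monotone with modulus $\sigma$. All assumptions printed in [1] thus hold, and the unique Nash equilibrium on $\Delta$ is $y^*=(1,1)$.

**Proposition V.2 (Failure of convergence).** For every $\sigma>0$ and $\eta>0$, this network has a solution with $y_1(0),y_2(0)>0$ that does not converge to $(\varphi(y^*),y^*)$.

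*Proof.* Consider the solutions with $y=(1+\tanh\xi_0,\,1-\tanh\xi_0)$ and with densities $1\pm\xi_k$ on the $k$th links of the two paths. For $\xi\in\Omega=\mathbb R\times(-1,1)^3$, system (1) becomes
$$\dot\xi_0=-\eta\sigma\big(\xi_1+\xi_2+\gamma(\xi_3)\big),\quad\dot\xi_1=\tanh\xi_0-\xi_1,\quad\dot\xi_2=\xi_1-\xi_2,\quad\dot\xi_3=\xi_2-\xi_3.$$
The vector field has linear growth and modulus of continuity $O(r\log(1/r))$ as $r\to0$. By Osgood's uniqueness criterion, it generates a flow of homeomorphisms of $\mathbb R^4$. The set $\Omega$ is forward invariant.

Take two solutions $\xi,\xi'$, and put $\delta=\xi-\xi'$ and $z=\delta_3$. Then
$$\delta_2=\dot z+z,\qquad\delta_1=\ddot z+2\dot z+z,\qquad\delta_0=q\,(z^{(3)}+3\ddot z+3\dot z+z),$$
where $1/q$ is the mean of $\tanh'$ between $\xi_0'$ and $\xi_0$. For $H=q\dot z(\ddot z+\frac32\dot z)+4z\dot z-z\delta_0$, differentiation gives
$$\begin{aligned}\dot H={}&q\ddot z^2+(4-3q)\dot z^2+\dot q\,\dot z(\ddot z+\tfrac32\dot z)\\&+z\big(4\ddot z-q\dot z+\eta\sigma(\ddot z+3\dot z+2z)\big)\\&+\eta\sigma z\big(\gamma(\xi_3)-\gamma(\xi_3')\big).\end{aligned}$$
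Let both solutions lie in a closed cube $N\subset\Omega$ centered at $0$. As $N$ shrinks, $q\to1$ and $\dot q\to0$ uniformly, so the first line is eventually at least $(\ddot z^2+\dot z^2)/2$. The third line is at least $\Gamma z^2$, with $\Gamma\to\infty$. For $N$ small enough, these two lines dominate the second, and $\dot H\ge0$.

Suppose that every solution starting in $\Omega$ tends to $0$. Let $A$ be the closed set of points whose forward orbits stay in $N$. For two solutions starting in $A$, the function $H$ is nondecreasing and tends to $0$, so $H(0)\le0$. However, an initial difference $\delta=(0,2\varepsilon,\varepsilon,0)$ with $\varepsilon\neq0$ gives $H(0)=\frac32q\varepsilon^2>0$. Hence $A$ has empty interior.

The preimages of $A$ under the time-$k$ maps, $k\in\mathbb N$, are then closed and nowhere dense, yet they cover the open set $\Omega$. This contradicts Baire's theorem. ∎

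## VI. Conclusions

With strongly monotone Lipschitz outflows and strictly increasing Lipschitz latencies, the convergence theorem of [1] follows from a tracking estimate and the descent of the Beckmann potential. Neither steep latencies nor a lower bound on the imitation rate is required. The result extends to continuous strongly monotone outflows with locally Lipschitz latencies, but not to all continuous latencies. We have not treated saturating outflows, which violate Assumption 1, or determined how the best threshold $\eta^*$ depends on the graph.

## References

[1] G. Bianchin and F. Pasqualetti, "Navigation systems may deteriorate stability in traffic networks," *IEEE Open J. Control Syst.*, vol. 3, pp. 239–252, 2024. Numbering follows the version of arXiv:2003.10018 with this title.

[2] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Stability analysis of transportation networks with multiscale driver decisions," *SIAM J. Control Optim.*, vol. 51, no. 1, pp. 230–252, 2013.

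[3] G. Como and R. Maggistro, "Distributed dynamic pricing of multiscale transportation networks," *IEEE Trans. Autom. Control*, vol. 67, no. 4, pp. 1625–1638, 2022.

[4] S. Garjani, A. Cherukuri, B. Jayawardhana, and N. Monshizadeh, "Stability of information-based routing in dynamic transportation networks," arXiv:2601.13066, 2026.

[5] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version)," arXiv:1102.2361, 2011.

[6] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[7] W. H. Sandholm, "Potential games with continuous player sets," *J. Econ. Theory*, vol. 97, no. 1, pp. 81–108, 2001.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[9] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

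[10] P. Mertikopoulos and A. L. Moustakas, "Balancing traffic in networks: Redundancy, learning and the effect of stochastic fluctuations," arXiv:0912.4012, 2009.
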